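# On the Power of Weak-to-Strong Generalization: Learning What the Teacher Could Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a student with no pre-training and no ground-truth labels can learn parts of a target that its teacher failed to learn. Our main teacher is kernel ridge regression with $n=d^\kappa$ samples in dimension $d$. It learns the target only up to degree $\kappa$, and no student with frozen, task-independent features improves on it. First, we show that after a fixed rescaling of each degree, its predictions obey the same uniform convergence bound as $n$ ground-truth labels, for every class of bounded-degree polynomials. A polynomial-time student therefore learns all degrees below $2\kappa$ of every multi-index target. This matches the low-degree lower bound for algorithms that see the teacher's training data. Second, a ReLU network trained with weight decay on the *unmodified* predictions recovers a hard component of degree $k$, up to scale, when $\kappa>(2k+1)/3$. This threshold is sharp. Third, in a narrower polynomial window, two gradient steps from a random initialization suffice to learn the features. On parities, the teacher's accuracy tends to $1/2$ while the student's tends to $1$.

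## 1 Introduction

A model trained only on the predictions of a weaker model can become more accurate than its supervisor. Burns et al. (2024) observed this in language models and named it weak-to-strong generalization. They proposed it as a test bed for the human supervision of superhuman systems. For that purpose, the decisive question is whether a student can acquire an ability that its supervisor lacks.

The available theory suggests that it cannot, unless it has help. Medvedev et al. (2025) prove, for a broad class of training rules and the squared error, that a teacher slightly better than chance cannot be boosted to an accurate student. Moniri and Hassani (2025) study a target with an easy and a hard direction. Their student learns the easy direction from the teacher, but must already know the hard one from pre-training.

In this paper, we show that the hard direction can come from the teacher itself. A teacher that has failed on a component still carries a faint copy of it, hidden under much larger fluctuations. We prove that a feature-learning student sees these fluctuations as ordinary sampling noise. The table lists the resulting sample sizes for a component of degree $k\ge2$, up to factors $d^{\epsilon}$.

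| Learner | Labeled samples given to the teacher |
|---|---|
| Teacher, or student with frozen features | $d^k$ necessary |
| ReLU student, two gradient steps, raw labels | $d^{k-(k-1)/(3k)}$ sufficient |
| ReLU student, weight decay, raw labels | $d^{(2k+1)/3}$ necessary and sufficient |
| Polynomial-time student, sharpened labels | $d^{k/2}$ sufficient |

### 1.1 Contributions

- In Section 2, we decompose the teacher into a shrunken target and a fluctuation. We bound the fluctuation against an arbitrary class of test functions (Theorem 5).
- In Section 3.1, we show that undoing the shrinkage makes the weak labels as good as the teacher's training set for uniform convergence (Theorem 6). On multi-index targets, a polynomial-time student then does as well as a teacher with $n^2$ samples (Theorem 8).
- In Section 3.2, we find the sharp threshold for a ReLU student that imitates the teacher under the squared loss. We also boost the random-feature teacher of Medvedev et al. from vanishing to perfect correlation (Theorem 10).
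- In Section 3.3, we obtain the effect by gradient-based training with polynomially many teacher labels (Theorem 11).

### 1.2 Related Works

**Theoretical Results.** Most analyses freeze the student's features (Charikar et al., 2024; Ildiz et al., 2025; Dong et al., 2025; Zeinalpour and Najafi, 2026). Medvedev et al. (2025) and Oliveira and Paquette (2026) obtain a student error that is quadratic in a small teacher error. Wu et al. (2026) obtain minimax rates even from a teacher whose variance does not decay. Our kernel teacher is already asymptotically optimal among all such linear pipelines (Proposition 3), so these mechanisms give no gain here.

For students that learn features, Moniri and Hassani (2025), Awano and Suzuki (2026) and Yao et al. (2026) rely on pre-training. Oh et al. (2025) use no pre-training, but their teacher is accurate on easy patterns that co-occur with the hard ones. Frei et al. (2022) boost weak classifiers by using clusters in the unlabeled data. Our teacher may have vanishing advantage, and our unlabeled covariates carry no information about the task. The view that a student approximates an averaged teacher appears in Xu et al. (2025).

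The test error of our kernel teacher is due to Ghorbani et al. (2021). The closest result on its hidden information is by Zhu et al. (2026). They recover the index subspace from a kernel predictor's gradients when all directions already appear in the degrees that it has learned. We recover directions that appear only in the degrees it has not learned.

**Empirical Studies.** Burns et al. (2024) find that full fine-tuning on weak labels does better than training a linear head. They attribute this to pre-trained concepts becoming more salient. Our results show that feature learning can also help when there is no pre-trained concept to elicit.

### 1.3 Notation

Covariates are uniform on the sphere $\mathbb S\subset\mathbb R^d$ of radius $\sqrt d$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb S)$. We write $P_j$ for the projection onto the spherical harmonics of degree $j$, and $N_j\asymp d^j$ for their dimension. Thus $P_{\le L}$ projects onto the polynomials of degree at most $L$. The Gegenbauer polynomial $Q_j$ is normalized by $Q_j(1)=1$, and $\sigma(t)=\max(t,0)$.

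All limits are as $d\to\infty$. Constants $c,C>0$ do not depend on $d$. Bounds containing $d^\epsilon$ hold for every fixed $\epsilon>0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-B})$ for every $B$.

## 2 The Linearized Case

We measure a predictor by its excess test error $\mathcal L(f)=\|f-f_\star\|^2$, where the target $f_\star$ may depend on $d$. We consider two teachers, each with a budget $n$.

**Setting 1: Few Samples.** The teacher sees $n$ independent pairs $(x_i,y_i)$ with $y_i=f_\star(x_i)+\varepsilon_i$. The noise is independent $\mathsf N(0,\sigma_\varepsilon^2)$, with $\sigma_\varepsilon>0$ fixed. For a fixed $\lambda_t\ge0$, the teacher is
$$\hat f_t=\sum_{i=1}^n\alpha_iK(x_i,\cdot),\qquad \alpha=(\mathbf K+\lambda_tI)^{\dagger}y,\qquad \mathbf K_{ii'}=K(x_i,x_{i'}).$$

**Setting 2: Few Neurons.** The teacher has $n$ random neurons $\sigma_{u_i}(x)=\sigma(u_i^\top x/\sqrt d)$, with $u_i$ independent and uniform on $\mathbb S$. It is the orthogonal projection $\hat f_t$ of $f_\star$ onto their span. This is the ReLU teacher of Medvedev et al. (2025).

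**Assumption 1.** *We have $n=\lfloor d^\kappa\rfloor$ for a fixed non-integer $\kappa>1$, and we write $\ell=\lfloor\kappa\rfloor$. For every $q<\infty$, $\sup_d\|f_\star\|_{L^q}<\infty$.*

**Assumption 2.** *In Setting 1, $K(x,x')=\sum_{j\ge0}\xi_jQ_j(x^\top x'/d)$, where $\xi_j\ge0$, $\sum_j\xi_j\le1$, and $\liminf_d\xi_j>0$ for every $j$.*

Both assumptions are in force throughout. The second holds for the Gaussian kernel $e^{-\|x-x'\|_2^2/2d}$ and for infinitely many ReLU random features with Gaussian biases.

### 2.1 Students with Frozen Features

A student that trains a linear head on fixed features, by ridge regression or by gradient descent from zero on the squared loss, applies a linear operator to $\hat f_t$. So does any chain of such students. A standard dimension argument (see Hsu, 2021) limits all of them.

**Proposition 3.** *In either setting, let $f_\star=f_0\circ O$ with $O$ a Haar orthogonal matrix. Let $\mathcal F$ be a random linear operator which, jointly with the teacher's covariates or neurons, is independent of $O$. Then every scalar multiple $\hat f_s$ of $\mathcal F\hat f_t$, however the scalar is chosen, satisfies*
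$$\mathcal L(\hat f_s)\ge\|P_{>\ell}f_\star\|^2-o_{\mathbb P}(1),\qquad |\langle\hat f_s,P_{>\ell}f_\star\rangle|\le o_{\mathbb P}(1)\,\|\hat f_s\|.$$

### 2.2 The Signal Hidden in the Teacher

**Definition 4.** *Let $\gamma_i$ be independent standard Gaussians, and let $W$ be the centered Gaussian process on $L^2(\mathbb S)$ with covariance $\langle\cdot,\cdot\rangle$. The Gaussian complexity and the Gaussian width of a class $\mathcal G$ are*
$$\mathfrak R_n(\mathcal G)=\mathsf E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\gamma_ig(x_i)\Big|,\qquad \mathfrak w(\mathcal G)=\mathsf E\sup_{g\in\mathcal G}|W(g)|.$$

The quantity $\mathfrak R_n(\mathcal G)$ is the uniform error that unit label noise causes when correlations with $\mathcal G$ are estimated from $n$ ground-truth labels.

**Theorem 5.** *In Setting 1, fix $A>0$ and any sufficiently large integer $J$. Then*
$$\hat f_t=\sum_{j\le J}s_jP_jf_\star+e+e',$$
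*where $\|e'\|=O_{\mathbb P}(d^{-A})$ and $e$ is a centered random polynomial of degree at most $J$ with $\|e\|=o_{\mathbb P}(1)$. The numbers $s_j$ are deterministic, do not depend on $f_\star$, and satisfy*
$$s_j=1-o(1)\ \ (j\le\ell),\qquad s_j=\frac{(1+o(1))\,\xi_j}{\lambda_t+\sum_{i>\ell}\xi_i}\cdot\frac n{N_j}\ \ (j>\ell).\tag{1}$$
*For every deterministic class $\mathcal G$ and every $j\le J$, with $C$ independent of $\mathcal G$,*
$$\mathsf E\sup_{g\in\mathcal G}|\langle P_je,g\rangle|\le Cd^\epsilon\min\Big\{s_j\,\mathfrak R_n(P_j\mathcal G),\ \frac{\mathfrak w(\mathcal G)}{\sqrt{n+N_j}}\Big\}.\tag{2}$$

In particular, $\mathcal L(\hat f_t)=\|P_{>\ell}f_\star\|^2+o_{\mathbb P}(1)$, as in Ghorbani et al. (2021). The teacher thus attains the bound of Proposition 3. The new part is (2). In each degree, the teacher shrinks its noise by the same factor $s_j$ as its signal, and this holds in every seminorm.

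## 3 The Nonlinear Case

We now let the student learn its features. For a compact set $\mathcal A\subset L^2(\mathbb S)$, let
$$\|f\|_{\mathcal A}=\inf\{t>0:f\in t\,\overline{\mathrm{conv}}(\mathcal A\cup-\mathcal A)\}.$$
Our main student is a two-layer ReLU network of unlimited width, with an unpenalized affine skip connection and weight decay on both layers. By homogeneity (Bach, 2017), training it on a labeling function $h$ gives
$$\hat f_s=\operatorname*{argmin}_f\ \tfrac12\|f-h\|^2+\lambda_s\|P_{\ge2}f\|_{\mathcal A},\qquad \mathcal A=\{P_{\ge2}\,\sigma(w^\top\cdot+b):\|w\|_2^2+b^2=1\}.\tag{3}$$
We call this the *ReLU student*. It can approximate any teacher, and it copies $h$ as $\lambda_s\to0$. As in Medvedev et al. (2025), it has unlimited teacher labels. Theorems 8 and 11 also treat students with polynomially many labels.

### 3.1 Sharpened Labels: Matching Ground-Truth Supervision

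Fix a degree $L$, and apply Theorem 5 with $A=L+\kappa$ and $J\ge L$. Define the *sharpened teacher*
$$f^\sharp=\sum_{j\le L}s_j^{-1}P_j\hat f_t.$$
Sharpening uses only $K$, $\lambda_t$ and $n$. From $n_s$ fresh covariates with labels $\tilde y_i=\hat f_t(\tilde x_i)$, it is estimated by
$$\hat f^\sharp(x)=\frac1{n_s}\sum_{i=1}^{n_s}\tilde y_i\sum_{j\le L}s_j^{-1}N_jQ_j(x^\top\tilde x_i/d).$$

**Theorem 6.** *In Setting 1, for every deterministic compact class $\mathcal G$ of polynomials of degree at most $L$,*
$$\sup_{g\in\mathcal G}|\langle f^\sharp-f_\star,g\rangle|=O_{\mathbb P}\big(d^\epsilon\,\mathfrak R_n(\mathcal G)\big).$$
*Hence any $\hat f_s\in\operatorname{argmin}_{g\in\mathcal G}\|g-f^\sharp\|$ satisfies $\mathcal L(\hat f_s)\le\min_{g\in\mathcal G}\mathcal L(g)+O_{\mathbb P}(d^\epsilon\mathfrak R_n(\mathcal G))$.*

Up to $d^\epsilon$, this is the usual guarantee for $n$ ground-truth labels. The teacher's own error does not appear, and $L$ may exceed $\kappa$ by any constant.

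**Assumption 7.** *The target depends only on $U^\top x$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns and $r$ is fixed. The student does not know $U$.*

To obtain an efficient student, we relax the distribution of its neurons. A *pseudo-expectation* is a linear functional $\tilde{\mathsf E}$ on polynomials in $w\in\mathbb R^d$ of degree at most $4\ell$. It must satisfy $\tilde{\mathsf E}1=1$, $\tilde{\mathsf E}q^2\ge0$ and $\tilde{\mathsf E}[(\|w\|_2^2-1)q]=0$ whenever the degrees allow. Let
$$\mathcal B=\{x\mapsto\tilde{\mathsf E}(w^\top x)^j:\ 0\le j\le L,\ \tilde{\mathsf E}\text{ a pseudo-expectation}\}.$$
The *relaxed student* minimizes $\frac12\|f-h\|^2+\lambda_s\|f\|_{\mathcal B}$. This is a semidefinite program of size $d^{O(\kappa)}$.

**Theorem 8.** *In Setting 1 under Assumption 7, let $L$ be the largest integer below $2\kappa$. Train the ReLU student or the relaxed student on $h=\hat f^\sharp$, with $n_s\ge n^4$ and $\lambda_s=1/\log d$. Then*
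$$\mathcal L(\hat f_s)=\sum_{j\ge2\kappa}\|P_jf_\star\|^2+o_{\mathbb P}(1),\qquad\text{whereas}\qquad\mathcal L(\hat f_t)=\sum_{j\ge\kappa}\|P_jf_\star\|^2+o_{\mathbb P}(1).$$
*The same holds if the $s_j$ are replaced by their explicit leading terms in (1) and the objective is minimized to accuracy $1/d$. In particular, a polynomial-time student attains this error.*

When $2\kappa$ is not an integer, the student does as well as the same teacher would with $n^2$ samples. Consider, for example, an easy-plus-hard target of the kind studied by Moniri and Hassani (2025),
$$f_\star(x)=\beta_e^\top x+(\beta_h^\top x)^2-1,$$
with unit vectors $\beta_e,\beta_h$. For every $1<\kappa<2$, the teacher's error tends to $2$ and the student's error tends to $0$.

**Optimality.** The teacher and the relaxed student together form an efficient algorithm that uses $n$ labeled samples. Damian et al. (2025, Theorem 1) show that polynomials of degree $O(\log^2d)$ in the samples cannot detect a Gaussian multi-index model of generative leap $k$ from $d^{k/2-\epsilon}$ samples. The parity of $k$ hidden directions is such a model. It is scale invariant, so normalizing its covariates puts it in our setting. Thus, if the low-degree prediction is correct for this problem, no efficient student can replace $2\kappa$ by a larger exponent, even when it is handed the teacher's ground-truth data.

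### 3.2 Raw Labels: A Sharp Threshold

We next ask what happens when the student knows nothing about the teacher's training and imitates it directly.

**Assumption 9.** *For a fixed integer $k>\kappa$, we have $P_jf_\star=0$ for $j<k$ and $\liminf_d\|P_kf_\star\|>0$.*

The integer $k$ is the information exponent on the sphere. By Proposition 3, the teacher and all frozen-feature students have vanishing correlation with such a target.

**Theorem 10.** *Under Assumptions 7 and 9, train the ReLU student on $h=\hat f_t$ with $\lambda_s=d^{-\tau}$. Let $\mathrm{Corr}=\langle\hat f_s,P_kf_\star\rangle/(\|\hat f_s\|\,\|P_kf_\star\|)$, with $0/0=0$.*

*(a) In Setting 1, suppose $\kappa>(2k+1)/3$. For every $\tau\in\big(k-\kappa,\frac{\kappa-1}2\big)$,*
$$\|s_k^{-1}\hat f_s-P_kf_\star\|\to_{\mathbb P}0,\qquad\text{and hence}\qquad\mathrm{Corr}\to_{\mathbb P}1.\tag{4}$$

*(b) In Setting 1, suppose $\kappa<(2k+1)/3$. Then no $\tau\in\mathbb R$ gives $\mathrm{Corr}\to_{\mathbb P}1$. Moreover, $\mathrm{Corr}\to_{\mathbb P}0$ for every $\tau\ne\frac{\kappa-1}2$.*

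*(c) In Setting 2, suppose $k$ is even and $\kappa>(k+1)/2$. For every $\tau\in\big(k-\kappa,\frac{k-1}2\big)$, (4) holds with a deterministic $s_k\asymp d^{\kappa-k}$.*

If $f_\star$ is a unit-norm harmonic of degree $k$, parts (a) and (c) give $\mathcal L(\hat f_t)\to_{\mathbb P}1$ and $\mathcal L(\hat f_s/\|\hat f_s\|)\to_{\mathbb P}0$. This is consistent with the lower bound of Medvedev et al. (2025), which concerns the student before normalization. Normalizing needs no labels. By Proposition 3 it does not help a student with frozen features, so the gain is due to feature learning.

**Mechanism of Weak-to-Strong Generalization.** In Setting 1, the teacher's degree-$k$ part has a signal of size $s_k\asymp n/d^k$ under fluctuations of size about $\sqrt{s_k}$. The test error responds to the total size of the fluctuations. The student responds only to their largest correlation with a single neuron, which is at most about $\sqrt{d/n}$ by (2). Weight decay between $\sqrt{d/n}$ and $s_k$ removes the fluctuations and keeps the signal. The two levels cross at $n=d^{(2k+1)/3}$.

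### 3.3 Gradient Descent from a Random Initialization

Theorem 10 concerns a global minimizer. We now train the network $f_a(x)=\frac1M\sum_{l=1}^Ma_l\sigma(w_l^\top x+b_l)$ layer by layer, in the style of Ba et al. (2022) and Damian et al. (2022). Initially all parameters are independent, with $a_l$ a uniform sign, $w_l$ a uniform unit vector, and $b_l\sim\mathsf N(0,1)$.

We take two spherical gradient steps on the correlation loss, each with a fresh batch of $n_s$ raw teacher labels:
$$w_l\leftarrow\frac{w_l+\eta v_l}{\|w_l+\eta v_l\|_2},\qquad v_l=(I-w_lw_l^\top)\,\frac{a_l}{n_s}\sum_{i=1}^{n_s}\tilde y_i\,\mathbf 1\{w_l^\top\tilde x_i+b_l>0\}\,\tilde x_i.$$
On a third batch, we minimize $\frac1{n_s}\sum_i(\tilde y_i-f_a(\tilde x_i))^2+\frac{\lambda_s}M\|a\|_2^2$ over $a$, and call the result $\hat f_s$.

**Theorem 11.** *Consider Setting 1 under Assumptions 7 and 9. Suppose $P_kf_\star(x)=p_k(U^\top x)$, where the polynomial $p_k$ converges to a polynomial $p$ whose degree-$k$ homogeneous part $\bar p$ has $\det\nabla^2\bar p\not\equiv0$. Let $\kappa>k-\frac{k-1}{3k}$ and*
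$$\eta=d^\tau,\qquad k-\kappa+\frac{(k-1)^2}{2k}<\tau<\frac{\kappa-1}2.$$
*Then (4) holds for $\lambda_s=1/\log d$, any $n_s\ge d^{k+1}$, and any width $M\to\infty$.*

The Hessian condition holds for single-index targets and for parities. For classification, no normalization is needed.

**Corollary 12.** *In Setting 1, let $f_\star(x)=\operatorname{sign}\prod_{i=1}^k\beta_i^\top x$ with unknown orthonormal $\beta_i$, and let $(2k+1)/3<\kappa<k$. The student of Theorem 10(a) satisfies*
$$\mathbb P_x\big(\operatorname{sign}\hat f_t(x)=f_\star(x)\big)\to_{\mathbb P}\tfrac12,\qquad\mathbb P_x\big(\operatorname{sign}\hat f_s(x)=f_\star(x)\big)\to_{\mathbb P}1.$$
*If $\kappa>k-\frac{k-1}{3k}$, the same holds for the student of Theorem 11.*

## 4 Conclusion

For a kernel teacher, the value of the supervision is governed by the data that the teacher has seen, even when its accuracy is at chance. Frozen features extract none of the hidden information, and plain feature learning extracts a polynomial amount. After sharpening, the student reaches the conjectured limit of efficient learning from the ground truth.

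Our results assume spherical covariates, real-valued teacher outputs, and teachers with fixed features. We do not know whether the windows in Theorems 10(c) and 11 are optimal.

## A Preliminaries

### A.1 Spherical Harmonics

We use the following classical facts (Dai and Xu, 2013).

**(H1)** Let $z_j(x)\in\mathbb R^{N_j}$ list an orthonormal basis of the degree-$j$ harmonics. Then $z_j(x)^\top z_j(x')=N_jQ_j(x^\top x'/d)$, so $\|Q_j(x^\top\cdot/d)\|^2=1/N_j$. The dimension $N_j$ is nondecreasing in $j$. The ranges of the $P_j$ are inequivalent, absolutely irreducible representations of the orthogonal group.

**(H2)** We have $Q_j(t)=\mathsf E(t+\mathrm i\sqrt{1-t^2}\,Y)^j$, where $Y$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Hence, coefficientwise, $Q_j(t)\to t^j$, and $d^{j/2}Q_j(t/\sqrt d)$ tends to the Hermite polynomial $H_j(t)$.

**(H3)** For a unit vector $w$, the Funk–Hecke formula gives
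$$\langle P_jf,\sigma(w^\top\cdot+b)\rangle=\omega_j(b)\,P_jf(\sqrt d\,w),\qquad\omega_j(b)=\mathsf E\big[\sigma(w^\top x+b)\,Q_j(w^\top x/\sqrt d)\big].$$
By (H2), $d^{j/2}\omega_j(b)\to c_j(b):=\mathsf E[\sigma(\gamma+b)H_j(\gamma)]$. For $j\ge2$, this limit equals $(2\pi)^{-1/2}e^{-b^2/2}H_{j-2}(-b)$.

**(H4)** On polynomials of bounded degree, all $L^q$ norms with $1\le q<\infty$ are equivalent, with constants independent of $d$ (Beckner, 1992).

By Jensen's inequality we may keep only the first summand in $\mathfrak R_n$. With (H4), this shows that a class of bounded-degree polynomials satisfies
$$\sup_{g\in\mathcal G}\|g\|\le Cn\,\mathfrak R_n(\mathcal G).\tag{5}$$

### A.2 Probabilistic Tools

In (P2) and (P3), which follow from Tropp (2012), all matrices have dimension at most $d^C$.

**(P1)** If centered Gaussian vectors satisfy $\mathrm{Cov}(G)\preceq\mathrm{Cov}(G')$, then $\mathsf E|G|\le\mathsf E|G'|$ for every seminorm.

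**(P2)** If $S_i\succeq0$ are independent, $\|S_i\|_{\rm op}\le1$ and $\|\mathsf E\sum_iS_i\|_{\rm op}\le1$, then $\|\sum_iS_i\|_{\rm op}\le d^\epsilon$ w.o.p. In particular, with $\psi_m=(z_0,\dots,z_m)$ and $m$ fixed,
$$\Big\|\sum_{i\le n}\psi_m(x_i)\psi_m(x_i)^\top\Big\|_{\rm op}\le Cd^\epsilon(n+d^m)\quad\text{w.o.p.}\tag{6}$$

**(P3)** For fixed symmetric $S_i$, we have $\mathsf E\|\sum_i\gamma_iS_i\|_{\rm op}\le C\sqrt{\log d}\,\|\sum_iS_i^2\|_{\rm op}^{1/2}$.

**(P4)** Under a log-concave law, a nonzero polynomial $q$ of degree at most $J$ satisfies $\mathbb P(|q|\le t\|q\|_{L^2})\le C_Jt^{1/J}$ (Carbery and Wright, 2001).

**Lemma 13.** *Let $\mathcal D,\mathcal D'$ be independent i.i.d. samples of size $n$ from the same law. Let $\mathcal D^{(i)}$ be $\mathcal D$ with its $i$-th entry taken from $\mathcal D'$. For every integrable vector-valued $F$ and every seminorm,*
$$\mathsf E|F(\mathcal D)-\mathsf EF|\le C\log n\;\mathsf E\Big|\sum_i\gamma_i\big(F(\mathcal D)-F(\mathcal D^{(i)})\big)\Big|.$$

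*Proof.* Pisier's inequality (Pisier, 1986) states that every map $h$ from $\{\pm1\}^n$ to a normed space satisfies
$$\mathsf E|h(\chi)-\mathsf Eh|\le C\log n\;\mathsf E\Big|\sum_i\delta_i\big(h(\chi)-h(\chi^{\oplus i})\big)\Big|.$$
Here $\chi,\delta$ are independent and uniform, $\chi^{\oplus i}$ is $\chi$ with its $i$-th sign flipped, and $C$ is absolute. Passing to a quotient extends this to seminorms.

Let $\mathcal D^\chi$ take its $i$-th entry from $\mathcal D$ or $\mathcal D'$ according to $\chi_i$, and set $h(\chi)=F(\mathcal D^\chi)$. The pair $(\mathcal D^\chi,\mathcal D^{-\chi})$ has the law of $(\mathcal D,\mathcal D')$. Therefore
$$\mathsf E|F-\mathsf EF|\le\mathsf E|h(\chi)-h(-\chi)|\le2\,\mathsf E|h(\chi)-\mathsf E_\chi h|.$$
Apply Pisier's inequality conditionally on the samples, and use the equality in law again. Finally, replace $\delta_i$ by $\gamma_i$ using Jensen's inequality. ∎

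### A.3 Regularized Students and Multi-Index Functions

The next lemma is standard in atomic norm denoising (Bhaskar et al., 2013).

**Lemma 14.** *For any compact $\mathcal A$, let $\Pi h$ minimize $\frac12\|f-h\|^2+\lambda\|f\|_{\mathcal A}$, and write $\|h\|_*=\sup_{a\in\mathcal A}|\langle h,a\rangle|$. Then $\|h-\Pi h\|_*\le\lambda$, and $\Pi h=0$ if $\|h\|_*\le\lambda$. If $h=h_0+h_1+h_2$ with $\|h_1\|_*\le\lambda$, then*
$$\|\Pi h-h_0\|\le\|h_2\|+\sqrt{2\lambda\|h_0\|_{\mathcal A}}.$$

*Proof.* The first two claims follow from the optimality conditions. The proximal map $\Pi$ is 1-Lipschitz, so we may take $h_2=0$. For $f=\Pi h$, optimality gives $\langle h-f,h_0-f\rangle\le\lambda\|h_0\|_{\mathcal A}-\lambda\|f\|_{\mathcal A}$. Thus
$$\|h_0-f\|^2\le\langle h_1,f-h_0\rangle+\lambda\|h_0\|_{\mathcal A}-\lambda\|f\|_{\mathcal A}\le2\lambda\|h_0\|_{\mathcal A}.\qquad∎$$

From now on $\mathcal A$ is the set in (3). The ReLU student is then $P_{\le1}h+\Pi P_{\ge2}h$. Since $(w,b)\mapsto\sigma(w^\top\cdot+b)$ is 1-Lipschitz into $L^2$, the Sudakov–Fernique inequality gives $\mathfrak w(\mathcal A)\le C\sqrt d$.

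**Lemma 15.** *Let $f$ depend only on $U^\top x$, with $\|f\|\le C$, and fix $j$. For large $d$, $P_jf(x)=p_j(U^\top x)$ for a polynomial $p_j$ of degree at most $j$ with bounded coefficients. If $j\le L$, then $\|P_jf\|_{\mathcal B}\le C$. If $j\ge2$ and $\delta>0$, then for large $d$ there is $h_0$ with $\|P_jf-h_0\|\le\delta$ and $\|h_0\|_{\mathcal A}\le C_\delta$.*

*Proof.* The polynomial $P_jf$ is invariant under the orthogonal maps that fix the columns of $U$. It is therefore a polynomial in $U^\top x$ and $\|x\|_2^2=d$. The law and the moments of $U^\top x$ converge to those of $\mathsf N(0,I_r)$. So the Gram matrix of the monomials has a positive definite limit, which bounds the coefficients.

Each monomial in $r$ variables is a fixed linear combination of powers of linear forms. Evaluation at a unit vector is a pseudo-expectation, so $\|P_jf\|_{\mathcal B}\le C$.

Each monomial is also approximated arbitrarily well in Gaussian $L^2$ by a finite ReLU network in $r$ variables. The error under the law of $U^\top x$ converges to the Gaussian error. Combining these networks and applying $P_{\ge2}$ gives $h_0$. ∎

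## B Proof of Proposition 3

The function $\hat f_s$ lies in a space $V$ of dimension at most $n$ that is independent of $O$. By Schur orthogonality, every fixed unit $v$ satisfies
$$\mathsf E_O\langle v,P_{>\ell}f_\star\rangle^2=\sum_{j>\ell}\|P_jv\|^2\|P_jf_0\|^2/N_j\le C/N_{\ell+1}.$$
Summing over an orthonormal basis, the projection of $P_{>\ell}f_\star$ onto $V$ has mean squared norm at most $Cn/N_{\ell+1}\to0$. This proves the second claim. For the first, apply the same bound to the space $P_{>\ell}V$ and use $\mathcal L(\hat f_s)\ge\|P_{>\ell}\hat f_s-P_{>\ell}f_\star\|^2$. ∎

## C Proof of Theorem 5

For use in Setting 2, we allow $\sigma_\varepsilon=0$. We also allow some $\xi_j$ to vanish for all $d$, provided infinitely many do not. For the vanishing degrees $s_j=0$ and $P_je=0$, and we omit them below.

**Step 1: Truncating the kernel.** As in Ghorbani et al. (2021), the high degrees act as a ridge. Let $K^\circ$ be the part of $K$ with $j\le J$, and let $\lambda=\lambda_t+\sum_{j>J}\xi_j\in[c,C]$. Define
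$$\alpha^\circ=(\mathbf K^\circ+\lambda I)^{-1}y,\qquad f^\circ=\sum_i\alpha_i^\circ K^\circ(x_i,\cdot),\qquad e=f^\circ-\mathsf Ef^\circ,\qquad e'=\hat f_t-f^\circ.$$
We have $\mathbf K+\lambda_tI=\mathbf K^\circ+\lambda I+\Delta$, where $\Delta$ has zero diagonal. By (H1), $\mathsf E\|\Delta\|_{\rm F}^2\le n^2/N_{J+1}$. Since $\|y\|_2=O_{\mathbb P}(\sqrt n)$, for large $J$ the resolvent identity gives
$$\|\alpha-\alpha^\circ\|_1=O_{\mathbb P}(n^2N_{J+1}^{-1/2})=O_{\mathbb P}(d^{-A}).\tag{7}$$
Also $\|\alpha\|_1=O_{\mathbb P}(n)$. Hence $\|e'\|\le\|\alpha-\alpha^\circ\|_1+\|\alpha\|_1N_{J+1}^{-1/2}=O_{\mathbb P}(d^{-A})$.

Put $\mu_j=\xi_j/N_j$ and $\phi=(\sqrt{\mu_j}\,z_j)_{j\le J}$. Then $\|\phi(x)\|_2\le1$, and $\Sigma=\mathsf E\phi\phi^\top$ is block diagonal with blocks $\mu_jI$. Let $\Phi$ and $Z_j$ have rows $\phi_i=\phi(x_i)$ and $z_j(x_i)$. Then
$$f^\circ=\theta^\top\phi,\qquad\theta=R\Phi^\top y,\qquad R=(\Phi^\top\Phi+\lambda I)^{-1}.$$

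**Step 2: A lower isometry.** We use the small-ball method (Mendelson, 2015) to show that
$$R^{-1}\succeq c\,(n\Sigma+I)\quad\text{w.o.p.}\tag{8}$$
If $v^\top\Sigma v=1$, then (H4) and the Paley–Zygmund inequality give $\mathsf E\min(|v^\top\phi|,1)\ge c_0>0$. Let $\mathcal V$ be the set of such $v$ with $\|v\|_2\le c_0\sqrt n/16$. By symmetrization and contraction, with independent signs $\delta_i$,
$$\mathsf E\sup_{v\in\mathcal V}\Big|\frac1n\sum_i\min(|v^\top\phi_i|,1)-\mathsf E\min(|v^\top\phi|,1)\Big|\le\frac{c_0\sqrt n}4\,\mathsf E\Big\|\frac1n\sum_i\delta_i\phi_i\Big\|_2\le\frac{c_0}4.$$
By bounded differences, the supremum is at most $c_0/2$ with probability $1-e^{-cn}$. On that event, $\|\Phi v\|_2^2\ge nc_0^2/4$ for all $v\in\mathcal V$. If $v^\top\Sigma v=1$ and $v\notin\mathcal V$, then $\lambda\|v\|_2^2\ge cn$. So $R^{-1}\succeq cn\Sigma$. Averaging this with $R^{-1}\succeq\lambda I$ proves (8).

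**Step 3: Residuals.** We have $\theta^\top R^{-1}\theta=y^\top\Phi R\Phi^\top y\le\|y\|_2^2$. Hence $\|f^\circ\|^2=\theta^\top\Sigma\theta$ is at most $C\|y\|_2^2/n$ on the event (8), and is always at most $\|y\|_2^2/\lambda$. So every moment of $\|f^\circ\|$ is bounded.

By (H4), the residual of $f^\circ$ at an independent sample then has bounded moments of every order. The same holds for the fit on $n-1$ samples. By the Sherman–Morrison formula, a training residual is no larger in absolute value than the corresponding leave-one-out residual. Markov's inequality now shows that both kinds of residual are at most $d^\epsilon$ w.o.p. Since $\lambda\alpha_i^\circ=y_i-f^\circ(x_i)$, we also get
$$\|\alpha^\circ\|_\infty\le Cd^\epsilon\quad\text{w.o.p.}\tag{9}$$

**Step 4: The mean.** The map $f_\star\mapsto\mathsf Ef^\circ$ is linear and bounded, and it commutes with orthogonal transformations. By (H1) and Schur's lemma, it equals $\sum_{j\le J}s_jP_j$. Let $\mathbf Q_j=Z_jZ_j^\top/N_j$, and let $R_{jj}$ be the $j$-th diagonal block of $R$. Taking the trace over the degree-$j$ harmonics gives $s_j=\mathsf E\hat s_j$, where
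$$\hat s_j=\mu_j\operatorname{Tr}\big[\mathbf Q_j(\mathbf K^\circ+\lambda I)^{-1}\big]=1-\lambda\operatorname{Tr}(R_{jj})/N_j\in[0,1].$$
For $j\le\ell$, (8) gives $1-\hat s_j\le C/(n\mu_j)=o(1)$ w.o.p.

For $\ell<i\le J$, we have $\mathsf E\|\mathbf Q_i-I\|_{\rm F}^2\le n^2/N_i=o(n)$. Put $\bar\lambda=\lambda_t+\sum_{i>\ell}\xi_i$. For $j>\ell$, the resolvent identity gives
$$\hat s_j/\mu_j=\operatorname{Tr}\Big[\Big(\sum_{i\le\ell}\xi_i\mathbf Q_i+\bar\lambda I\Big)^{-1}\Big]+O\Big(\sqrt n\sum_{\ell<i\le J}\|\mathbf Q_i-I\|_{\rm F}\Big).$$
The sum over $i\le\ell$ has rank $o(n)$, so the right side is $n/\bar\lambda+o(n)$ in $L^1$. This proves (1). It also shows that $\hat s_j/s_j\to_{\mathbb P}1$ for all $j\le J$.

**Step 5: The fluctuation.** Take an independent copy $(x_i',y_i')_{i\le n}$ of the sample, with features $\phi_i'$. Let $\theta^{(i)}$ be the fit with the $i$-th pair replaced by its copy. Subtracting the normal equations gives
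$$\theta-\theta^{(i)}=R(r_i\phi_i-r_i'\phi_i'),\qquad r_i=y_i-\phi_i^\top\theta^{(i)},\qquad r_i'=y_i'-\phi_i'^\top\theta^{(i)}.$$
Let $\tilde\Phi$ and $\tilde Z_j$ be the feature matrices of all $2n$ covariates. Then
$$G:=\sum_i\gamma_i(\theta-\theta^{(i)})=R\tilde\Phi^\top D\gamma,\qquad D=\begin{bmatrix}\operatorname{diag}(r_i)\\-\operatorname{diag}(r_i')\end{bmatrix}.$$
Step 3 gives $\|D\|_{\rm op}\le2d^\epsilon$ w.o.p. Applying (P2) to the vectors $(n\Sigma+I)^{-1/2}\phi_i'$ gives $\sum_i\phi_i'\phi_i'^\top\preceq d^\epsilon(n\Sigma+I)$ w.o.p. Let $\mathcal E$ be the event that these two bounds and (8) hold. On $\mathcal E$,
$$\|R^{1/2}\tilde\Phi^\top\|_{\rm op}^2\le Cd^\epsilon.\tag{10}$$

Given the samples, the coefficient vector of $P_j(G^\top\phi)$ is the Gaussian vector $\sqrt{\mu_j}\,G_j$. We claim that on $\mathcal E$,
$$\mathrm{Cov}_\gamma(\sqrt{\mu_j}\,G_j)\preceq Cd^{4\epsilon}\,\frac{s_j^2}{n^2}\,\tilde Z_j^\top\tilde Z_j.\tag{11}$$

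- Let $j\le\ell$. By (10) and (8), $\mathrm{Cov}_\gamma(G)\preceq Cd^{3\epsilon}R\preceq Cd^{3\epsilon}(n\Sigma)^{-1}$. So the left side of (11) is at most $Cd^{3\epsilon}I/n$. The $j$-th block of (8) gives $\mu_jZ_j^\top Z_j+\lambda I\succeq cn\mu_jI$. Since $n\mu_j\to\infty$, we get $\tilde Z_j^\top\tilde Z_j\succeq cnI/2$. As $s_j\to1$, (11) follows.
- Let $j>\ell$. Since $\lambda R=I-\Phi^\top\Phi R$, we have $R\tilde\Phi^\top=\lambda^{-1}(\tilde\Phi^\top-\Phi^\top\Phi R\tilde\Phi^\top)$. This equals $\tilde\Phi^\top H$ for a matrix with $\|H\|_{\rm op}\le\lambda^{-1}(1+\|\Phi R\tilde\Phi^\top\|_{\rm op})\le Cd^\epsilon$, by (10). Thus $\sqrt{\mu_j}\,G_j=\mu_j\tilde Z_j^\top HD\gamma$. As $\mu_j\asymp s_j/n$, (11) follows.

Apply Lemma 13 to $f^\circ$ with the seminorm $|f|=\sup_{g\in\mathcal G}|\langle P_jf,g\rangle|$. By (11) and (P1),
$$\mathsf E\big[|G^\top\phi|\,\mathbf 1_{\mathcal E}\big]\le Cd^{2\epsilon}\frac{s_j}n\,\mathsf E\sup_{g\in\mathcal G}\Big|\sum_{i\le2n}\gamma_iP_jg(x_i)\Big|\le Cd^{2\epsilon}s_j\,\mathfrak R_n(P_j\mathcal G),$$
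where $x_{n+i}=x_i'$. Since $\mathsf E\|G\|_2^2\le d^C$, Cauchy–Schwarz shows that the complement of $\mathcal E$ contributes $O(d^{-B})\sup_g\|P_jg\|$ for every $B$. By (5), this is negligible. Since $\epsilon$ is arbitrary, the first bound in (2) follows.

By (P1) and (6),
$$\mathfrak R_n(P_j\mathcal G)\le n^{-1}\,\mathsf E\|Z_j\|_{\rm op}\,\mathfrak w(\mathcal G)\le Cd^\epsilon n^{-1}\sqrt{n+N_j}\;\mathfrak w(\mathcal G).$$
Together with $s_j\le Cn/(n+N_j)$, this gives the second bound.

Finally, let $V$ be a subspace of the degree-$j$ harmonics, with projection $P_V$. Its unit ball has $\mathfrak R_n\le\sqrt{\dim V/n}$, so
$$\mathsf E\|P_Ve\|\le Cd^\epsilon s_j\sqrt{\dim V/n}.\tag{12}$$
Since $\kappa$ is not an integer, (1) and (12) give $\|e\|=o_{\mathbb P}(1)$. ∎

We also need a lower bound on the teacher's fluctuations.

**Lemma 16.** *In Setting 1, $s_j\sqrt{N_j/n}\,/\,\|P_jf^\circ\|=O_{\mathbb P}(1)$ for every $j\le J$.*

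*Proof.* The coefficient vector of $P_jf^\circ$ is $Hy$, with $H=\mu_jZ_j^\top(\mathbf K^\circ+\lambda I)^{-1}$. We have $\operatorname{Tr}(HZ_j)=N_j\hat s_j$ and $\|Z_j\|_{\rm F}^2=nN_j$. By Cauchy–Schwarz, $\|H\|_{\rm F}^2\ge\hat s_j^2N_j/n$. Given the covariates, $\|Hy\|_2^2$ is a quadratic polynomial in the Gaussian noise, with mean at least $\sigma_\varepsilon^2\|H\|_{\rm F}^2$. Now apply (P4) and use $\hat s_j/s_j\to_{\mathbb P}1$. ∎

## D Proof of Theorem 6

Let $\mathcal T_tf(x)=\mathsf E[f(x')\mid x^\top x'=td]$, with $x'$ uniform on $\mathbb S$. This Markov operator preserves the uniform measure. By Jensen's inequality, $\mathfrak R_n(\mathcal T_t\mathcal G)\le\mathfrak R_n(\mathcal G)$.

The Funk–Hecke formula gives $\mathcal T_t=\sum_jQ_j(t)P_j$. Fix distinct $t_0,\dots,t_L\in(-1,1)$. By (H2), the matrix $(Q_j(t_i))_{i,j\le L}$ tends to an invertible Vandermonde matrix. On polynomials of degree at most $L$, each $P_j$ is thus a combination of the $\mathcal T_{t_i}$ with bounded coefficients. Hence $\mathfrak R_n(P_j\mathcal G)\le C\,\mathfrak R_n(\mathcal G)$.

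Now write $f^\sharp-P_{\le L}f_\star=\sum_{j\le L}s_j^{-1}P_j(e+e')$. For each $j\le L$,
$$\sup_{g\in\mathcal G}\big|\langle s_j^{-1}P_j(e+e'),g\rangle\big|=O_{\mathbb P}\big(d^\epsilon\,\mathfrak R_n(\mathcal G)\big).\tag{13}$$
For $e$, this follows from (2). For $e'$, it follows from (5), $s_j^{-1}\le Cd^L$ and $A=L+\kappa$. Summing over $j$ proves the first claim.

The second claim follows because $\|g-f^\sharp\|^2-\mathcal L(g)$ equals $-2\langle f^\sharp-f_\star,g\rangle$ plus a term that does not depend on $g$. ∎

## E Proof of Theorem 8

Here $L=2\ell$, or else $L=2\ell+1$ and $\kappa>\ell+\frac12$.

**Complexity of $\mathcal B$.** We show that $\mathfrak R_n(\mathcal B)=O(d^{-c})$. The odd case adapts the Cauchy–Schwarz certificates of Ge and Ma (2015) and Barak and Moitra (2016).

For $a\le m$, write $(w^\top x)^a=v_{a,m}(w)^\top\psi_m(x)$. The entries of $v_{a,m}$ are polynomials of degree $a$ in $w$. Moreover, $\|v_{a,m}(w)\|_2^2=\mathsf E_x(w^\top x)^{2a}$ is a bounded multiple of $\|w\|_2^{2a}$. For vectors $v,v'$ of polynomials of degree at most $2\ell$ and any matrix $H$, we have
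$$|\tilde{\mathsf E}\,v^\top Hv'|\le\|H\|_{\rm op}\big(\tilde{\mathsf E}\|v\|_2^2\;\tilde{\mathsf E}\|v'\|_2^2\big)^{1/2}.\tag{14}$$
This follows from Cauchy–Schwarz for $\tilde{\mathsf E}$ and the singular value decomposition of $H$.

Let $S_i=\psi_\ell(x_i)\psi_\ell(x_i)^\top$ and $\varsigma^2=\|\sum_iS_i^2\|_{\rm op}$. By (H1) and (6), $\varsigma^2\le Cd^{\ell+\epsilon}n$ w.o.p. Also, w.o.p., (6) holds with $m=2\ell$, and $\max_{i\ne i'}|x_i^\top x_{i'}|\le d^{1/2+\epsilon}$. We condition on covariates with these three properties. The remaining event is negligible, since (14) bounds the functions in $\mathcal B$ by $d^C$.

If $j=a+b$ with $a,b\le\ell$, then (14) and (P3) give
$$\mathsf E_\gamma\sup_{\tilde{\mathsf E}}\Big|\frac1n\sum_i\gamma_i\tilde{\mathsf E}(w^\top x_i)^j\Big|\le\frac Cn\,\mathsf E_\gamma\Big\|\sum_i\gamma_iS_i\Big\|_{\rm op}\le Cd^\epsilon\sqrt{d^\ell/n}.$$
For $j=2\ell+1$, put $v=v_{\ell,\ell}$. Pairing $w$ with $\sum_i\gamma_i(w^\top x_i)^{2\ell}x_i$ in (14) and expanding the square gives
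$$\Big(\tilde{\mathsf E}\sum_i\gamma_i(w^\top x_i)^j\Big)^2\le d\sum_i\gamma_i^2\,\tilde{\mathsf E}(w^\top x_i)^{4\ell}+\tilde{\mathsf E}\,(v\otimes v)^\top H(v\otimes v),$$
where $H=\sum_{i\ne i'}\gamma_i\gamma_{i'}(x_i^\top x_{i'})\,S_i\otimes S_{i'}$. By (14) and (6), the first term is at most $Cd^{1+\epsilon}(n+d^{2\ell})\max_i\gamma_i^2$. The second is at most $C\|H\|_{\rm op}$.

Let $\gamma'$ be an independent copy of $\gamma$, and put $T_i=\sum_{i'\ne i}\gamma'_{i'}(x_i^\top x_{i'})S_{i'}$. Decoupling (de la Peña and Giné, 1999) gives $\mathsf E\|H\|_{\rm op}\le C\,\mathsf E\|\sum_i\gamma_iS_i\otimes T_i\|_{\rm op}$. Apply (P3) first in $\gamma$, and then in $\gamma'$ to the block-diagonal matrix $\bigoplus_iT_i$. This yields
$$\mathsf E\|H\|_{\rm op}\le C\sqrt{\log d}\;\varsigma\,\mathsf E\max_i\|T_i\|_{\rm op}\le C(\log d)\,\varsigma^2d^{1/2+\epsilon}.$$
The contribution of $j=2\ell+1$ to $\mathfrak R_n(\mathcal B)$ is therefore at most
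$$Cd^{2\epsilon}\big(d/n+d^{2\ell+1}/n^2+d^{\ell+1/2}/n\big)^{1/2}.$$
This is $O(d^{-c})$ when $\kappa>\ell+\frac12$.

**Putting everything together.** Given the teacher, $\hat f^\sharp$ has mean $f^\sharp$. By (H1),
$$\mathsf E\|\hat f^\sharp-f^\sharp\|^2\le\frac{\|\hat f_t\|^2}{n_s}\sum_{j\le L}\frac{N_j}{s_j^2}=O_{\mathbb P}(d^{3L-6\kappa})=o_{\mathbb P}(1).$$
By (13), we can thus write $\hat f^\sharp=P_{\le L}f_\star+h_1+h_2$, where $h_1$ has degree at most $L$ and
$$\sup_{g\in\mathcal B}|\langle h_1,g\rangle|=O_{\mathbb P}(d^{-c}),\qquad\|h_2\|=o_{\mathbb P}(1).$$
Since (13) holds degree by degree, this decomposition survives multiplying each $s_j$ by $1+o(1)$.

For the relaxed student, Lemmas 14 and 15 give $\|\hat f_s-P_{\le L}f_\star\|\le o_{\mathbb P}(1)+C\sqrt{\lambda_s}$.

For the ReLU student, Lemma 15 with $r=1$ gives $\|P_{\le L}a\|_{\mathcal B}\le C$ for all $a\in\mathcal A$, and likewise for all unit-norm affine functions. So $\|h_1\|_*+\|P_{\le1}h_1\|=O_{\mathbb P}(d^{-c})$. Take $h_0$ from Lemma 15 within distance $\delta$ of $P_{\ge2}P_{\le L}f_\star$. Lemma 14 then gives
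$$\|\hat f_s-P_{\le L}f_\star\|\le2\delta+\sqrt{2\lambda_sC_\delta}+o_{\mathbb P}(1)$$
for every $\delta>0$.

In both cases $\|\hat f_s-P_{\le L}f_\star\|\to_{\mathbb P}0$, which gives the stated error. By strong convexity, an objective error of $1/d$ moves $\hat f_s$ by at most $\sqrt{2/d}$. ∎

## F Proof of Theorem 10

Put $\nu=d^{(1-\kappa)/2}$ in Setting 1 and $\nu=d^{(1-k)/2}$ in Setting 2. We first show that, with $s_k\asymp d^{\kappa-k}$,
$$\hat f_t=s_kP_kf_\star+h_1+h_2,\qquad\|h_1\|_*+\|P_{\le1}h_1\|=O_{\mathbb P}(d^\epsilon\nu),\qquad\|h_2\|=O_{\mathbb P}(s_k/d).\tag{15}$$

**Setting 1.** Use Theorem 5 with $A=k+1$, and take $h_1=e$. The set $\mathcal A$ and the unit ball of affine functions both have width $O(\sqrt d)$, so (2) bounds $h_1$. The bound on $h_2$ holds because $s_j=O(s_k/d)$ for $j>k$.

**Setting 2.** We view the teacher as kernel regression in weight space. Let $\mathcal Tf(u)=\langle f,\sigma_u\rangle$. By (H3), $\mathcal T=\sum_j\omega_jP_j$ with $\omega_j=\omega_j(0)$.

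The kernel $K(u,u')=\langle\sigma_u,\sigma_{u'}\rangle$ has $\xi_j=N_j\omega_j^2$ and $\sum_j\xi_j=\frac12$. The odd part of $\sigma$ is linear, so $\xi_j=0$ for odd $j\ge3$. All other $\xi_j$ have positive limits by (H3).

Let $F=d^{k/2}\mathcal Tf_\star$. Since $|\omega_j|\le N_j^{-1/2}$, we have $\|F\|\le C$. Hence $\|P_{\le m}F\|_{L^q}\le C$ for fixed $m,q$, by (H4). Also $\|P_{>m}F\|\le Cd^{(k-m-1)/2}$ and $\|P_{>m}F\|_{L^\infty}\le Cd^{k/2}$. Interpolating, with $m$ large in terms of $q$, shows that $F$ satisfies Assumption 1.

The normal equations say that $\hat f_t=d^{-k/2}\sum_i\alpha_i\sigma_{u_i}$, where $\mathbf K\alpha=(F(u_i))_{i\le n}$. So Appendix C applies with target $F$ and $\lambda_t=\sigma_\varepsilon=0$. Take $A=k+1$ and a large $J=2m$ with $m>k$.

We have $\mathcal T\sum_i\alpha_i^\circ P_{\le J}\sigma_{u_i}=f^\circ=\sum_js_jP_jF+e$. Invert $\mathcal T$ on the degrees $j\le J$ with $\omega_j\ne0$, and use (7). Up to an error of norm $O_{\mathbb P}(d^{-A})$, this gives
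$$\hat f_t=\sum_js_jP_jf_\star+d^{-k/2}\sum_j\omega_j^{-1}P_je+d^{-k/2}\sum_i\alpha_i^\circ P_{>J}\sigma_{u_i}.$$
Let $h_1$ be the sum of the last two terms. The first of these obeys (15) by (2), because $|\omega_j|^{-1}\le C\sqrt{N_j}$.

The last term has no affine part. Let $a\in\mathcal A$ depend on the unit direction $v$, and put $t_i=v^\top u_i/\sqrt d$. Both $a$ and $\sigma_{u_i}$ are ridge functions of norm at most one. By (H1), Cauchy–Schwarz and (H2),
$$|\langle P_{>J}\sigma_{u_i},a\rangle|\le\sup_{j>J}|Q_j(t_i)|\le\mathsf E(t_i^2+Y^2)^m\le C(t_i^{2m}+d^{-m}).$$
By (6), w.o.p. $\sum_i(v^\top u_i)^{2m}\le Cd^{m+\epsilon}$ for all unit $v$. Hence $\sum_i(t_i^{2m}+d^{-m})\le Cd^\epsilon$. With (9), the last term has dual norm $O_{\mathbb P}(d^{2\epsilon-k/2})$. This proves (15).

**Parts (a) and (c).** The conditions on $\tau$ say that $d^\epsilon\nu\ll\lambda_s\ll s_k$ for small $\epsilon$. Take $h_0$ from Lemma 15 within distance $\delta$ of $P_kf_\star$. Lemma 14, applied with $s_kh_0$, and (15) give
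$$\|\hat f_s-s_kP_kf_\star\|\le2\delta s_k+\sqrt{2\lambda_ss_kC_\delta}+o_{\mathbb P}(s_k).$$
Since $\delta$ is arbitrary, (4) follows.

**Part (b).** Here $s_k=o(\nu)$. If $\tau<(\kappa-1)/2$, then (15) gives $\|\hat f_t\|_*\le\lambda_s$ with probability tending to one. The student is then affine by Lemma 14, so $\mathrm{Corr}=0$.

Now let $\tau\ge(\kappa-1)/2$, and put $\bar h=P_kf_\star/\|P_kf_\star\|$. Take $h_0$ from Lemma 15 within distance $\delta$ of $\bar h$. Theorem 5 with $\mathcal G=\{h_0\}$ gives $\langle\hat f_t,h_0\rangle=O_{\mathbb P}(s_k+d^\epsilon n^{-1/2})=o_{\mathbb P}(\nu)$. Since $\|\hat f_t-\hat f_s\|_*\le\lambda_s$,
$$|\langle\hat f_s,\bar h\rangle|\le\delta\|\hat f_s\|+C_\delta\lambda_s+o_{\mathbb P}(\nu).\tag{16}$$
On the other hand, $P_1\hat f_s=P_1\hat f_t$, so Lemma 16 gives
$$\nu/\|P_1\hat f_s\|=O_{\mathbb P}(1).\tag{17}$$
If $\tau>(\kappa-1)/2$, then (16) and (17) give $|\mathrm{Corr}|\le\delta+o_{\mathbb P}(1)$ for every $\delta$.

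If $\tau=(\kappa-1)/2$, suppose that $\mathrm{Corr}\to_{\mathbb P}1$. Then (16) with $\delta=\frac14$ gives $\|\hat f_s\|=O_{\mathbb P}(\nu)$. Hence $\|P_1\hat f_s\|\le\sqrt{1-\mathrm{Corr}^2}\,\|\hat f_s\|=o_{\mathbb P}(\nu)$, which contradicts (17). ∎

## G Proof of Theorem 11

Use Theorem 5 with $A=k+1$. Put $\Lambda=\eta s_k$ and $\rho=\Lambda d^{-(k-1)/2}$. The conditions on $\tau$ imply, for small $\epsilon$,
$$\eta\,d^\epsilon\sqrt{d/n}\to0,\qquad\rho\to0,\qquad\sqrt d\,\rho\to\infty,\qquad\Lambda\rho^{k-1}\to\infty.\tag{18}$$
We follow one neuron, with iterates $w^0,w^1,w^2$, and condition on its initial $a$ and $b$. By (H3), $c_k=c_k(b)\ne0$ almost surely. Realize $w^0$ as a normalized Gaussian vector. Then $\sqrt d\,U^\top w^0=\zeta+o_{\mathbb P}(1)$ with $\zeta\sim\mathsf N(0,I_r)$.

**The signal.** By Lemma 15, $P_jf_\star=p_j(U^\top\cdot)$ with bounded coefficients. By (H3), the correlation of $\sum_js_jP_jf_\star$ with the neuron is $\sum_js_j\omega_j(b)\,p_j(\sqrt d\,U^\top w)$. Its spherical gradient is $s_k(I-ww^\top)U\,\mathbf m(U^\top w)$, where
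$$\mathbf m(u)=\sum_{j=k}^J\frac{s_j}{s_k}\,\omega_j(b)\sqrt d\;\nabla p_j(\sqrt d\,u).$$
The $j$-th term is $O\big(\frac{s_j}{s_k}(\|u\|_2+d^{-1/2})^{j-1}\big)$, and $s_j/s_k=O(1/d)$ for $j>k$. So, uniformly over $\|u\|_2\le1$,
$$\mathbf m(u)=c_k\,d^{-(k-1)/2}\,\nabla p(\sqrt d\,u)+o\big((\|u\|_2+d^{-1/2})^{k-1}\big).\tag{19}$$

**The noise.** Let $\mathcal G$ consist of the functions $(v^\top x)\mathbf 1\{w^\top x+b>0\}$ with $\|v\|_2\le1$ and $\|w\|_2=1$. The indicators for $w$ and $w'$ can differ only if $|w^\top x+b|\le t$ or $|(w-w')^\top x|>t$. Since $w^\top x$ has a bounded density, optimizing over $t$ bounds this probability by $C\|w-w'\|_2^{2/3}$.

By Cauchy–Schwarz, two functions in $\mathcal G$ are then within distance $\|v-v'\|_2+C\|w-w'\|_2^{1/6}$. So $\mathcal G$ has covering numbers at most $(C/t)^{Cd}$ at scale $t$, and Dudley's bound gives $\mathfrak w(\mathcal G)\le C\sqrt d$.

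By (2) and (18), the contribution of $e$ to the update $\eta v_l$ has norm $o_{\mathbb P}(1)$, uniformly in $w$. In the first step, $w^0$ is independent of $e$. Applying (2) to $r$ single functions then shows that the projection of this contribution onto the columns of $U$ is $O_{\mathbb P}(\eta d^\epsilon n^{-1/2})=o_{\mathbb P}(d^{-1/2})$.

In each step, $e'$ and the finite batch together contribute $\eta\,O_{\mathbb P}(d^{-A}+\sqrt{d/n_s})=o_{\mathbb P}(d^{-1/2})$.

**The two steps.** By (18) and (19), the first update has norm $o_{\mathbb P}(1)$, and
$$U^\top w^1=\rho\,\big(ac_k\nabla p(\zeta)+o_{\mathbb P}(1)\big).$$
Insert this into (19). Since $\sqrt d\,\rho\to\infty$, only the top homogeneous part of $p$ matters. Since $\rho\to0$, the projection $I-w^1w^{1\top}$ has a negligible effect. Before normalization, the second iterate is therefore
$$\Lambda\rho^{k-1}\big((ac_k)^k\,U\,\Xi+o_{\mathbb P}(1)\big),\qquad\Xi=\nabla\bar p(\nabla p(\zeta)).$$
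The top homogeneous part of $\det\nabla^2p$ is $\det\nabla^2\bar p\not\equiv0$. So both gradient maps are local diffeomorphisms outside a null set, and $\Xi$ has a density. Put
$$\Theta=\operatorname{sign}(ac_k)^k\,\Xi/\|\Xi\|_2.$$
Removing the conditioning, bounded convergence gives $\mathsf E\|w^2-U\Theta\|_2\to0$. Since $a$ is a uniform sign, $\Theta$ is independent of $b$. The pairs $(\Theta_l,b_l)$ are i.i.d., with a law that does not depend on $d$.

**Approximation.** We claim that the functions $z\mapsto\mathsf E[\varphi(\Theta,b)\,\sigma(\Theta^\top z+b)]$, with $\varphi$ bounded and measurable, are dense in $L^2(\mathsf N(0,I_r))$.

Suppose $h$ is orthogonal to all of them. Then for almost every $\Theta$, we have $\mathsf E_z[h(z)\sigma(\Theta^\top z+b)]=0$ for all $b$. Differentiating twice in $b$ gives $\mathsf E_z[h\mid\Theta^\top z]=0$. Thus, for each $j$, the homogeneous polynomial $u\mapsto\mathsf E_z[h(z)(u^\top z)^j]$ vanishes almost surely at $\Xi$, and hence identically. So $h$ is orthogonal to all polynomials, and $h=0$.

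Given $\delta>0$, choose $\varphi$ whose function is within distance $\delta$ of $p$, and set $\bar a_l=\varphi(\Theta_l,b_l)$. We combine $\mathsf E\|w_l^2-U\Theta_l\|_2\to0$, the $O(1/M)$ variance of an i.i.d. average in $L^2$, and the convergence of $U^\top x$ in law and moments. This gives
$$\|f_{\bar a}-P_kf_\star\|\le\delta+o_{\mathbb P}(1).$$
Let $a^\circ$ minimize $\|f_a-P_kf_\star\|^2+\lambda_s\|a\|_2^2/M$. Comparing with $\bar a$ and using $\lambda_s\to0$ gives $\|f_{a^\circ}-P_kf_\star\|\to_{\mathbb P}0$. Comparing with $0$ gives $\|a^\circ\|_2^2/M\le C/\lambda_s$.

**The second layer.** Write $\sigma_l=\sigma((w_l^2)^\top\cdot+b_l)$. Then $a^\circ=(\Gamma+\lambda_sI)^{-1}\beta$, where $\Gamma_{ll'}=\langle\sigma_l,\sigma_{l'}\rangle/M$ and $\beta_l=\langle P_kf_\star,\sigma_l\rangle$. The trained weights are $\hat a=(\hat\Gamma+\lambda_sI)^{-1}\hat\beta$, where $\hat\Gamma$ is the empirical version of $\Gamma$ and $\hat\beta_l=n_s^{-1}\sum_i\tilde y_i\sigma_l(\tilde x_i)$.

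A variance computation gives $\|\hat\Gamma-\Gamma\|_{\rm F}=O_{\mathbb P}(n_s^{-1/2})$. Another, combined with (15), gives
$$\frac{\|\hat\beta/s_k-\beta\|_2}{\sqrt M}=O_{\mathbb P}\Big(\frac{d^\epsilon\nu+\sqrt{d/n_s}}{s_k}+\frac1d\Big)=O_{\mathbb P}(d^{-c}),$$
because $\kappa>(2k+1)/3$. Hence
$$\|\hat a/s_k-a^\circ\|_2\le\lambda_s^{-1}\big(\|\hat\beta/s_k-\beta\|_2+\|\hat\Gamma-\Gamma\|_{\rm F}\|a^\circ\|_2\big)=o_{\mathbb P}(\sqrt M).$$
Finally, $\|f_a\|^2\le M^{-2}\|a\|_2^2\sum_l(1+b_l^2)$ for every $a$. So $\|\hat f_s/s_k-f_{a^\circ}\|\to_{\mathbb P}0$, which proves (4). ∎

## H Proof of Corollary 12

**The student.** The target is odd in each $\beta_i^\top x$, and so is every $P_jf_\star$. Hence $P_jf_\star=0$ for $j<k$, and $P_kf_\star$ is a multiple of $\prod_i\beta_i^\top x$. The coefficient tends to $(2/\pi)^{k/2}$.

The Hessian determinant of $z_1\cdots z_k$ is a nonzero multiple of $(z_1\cdots z_k)^{k-2}$. So Theorems 10(a) and 11 apply in their respective ranges and give (4). The function $P_kf_\star$ has the sign of $f_\star$, and its limiting law has no atom at zero. The student's accuracy therefore tends to one.

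**The teacher.** Let $\iota$ be the reflection that reverses $\beta_1$, and let $S=\max_{j\le J}s_j\sqrt{N_j/n}$. Lemma 16 gives $S/\|f^\circ\|=O_{\mathbb P}(1)$.

The degree-$j$ harmonics that are odd under $\iota$ are divisible by $\beta_1^\top x$, so they form a space of dimension $O(d^{j-1})$. By (12), $\|e-e\circ\iota\|=O_{\mathbb P}(d^{\epsilon-1/2}S)$. Also $\|\mathsf Ef^\circ\|=O(s_k)=o(S)$ and $\|e'\|=o_{\mathbb P}(S)$. Therefore
$$\|\hat f_t-f^\circ\|+\|\hat f_t\circ\iota-f^\circ\|=o_{\mathbb P}(1)\,\|f^\circ\|.\tag{20}$$

Let $f$ be a unit-norm polynomial of degree at most $J$, with harmonic extension $\tilde f$. Let $\varrho\in[0,1]$ be an independent radius such that $\varrho x$ is uniform in the ball of radius $\sqrt d$. Then
$$\mathsf E\big(\tilde f(\varrho x)-f(x)\big)^2=\sum_{j\le J}\mathsf E(1-\varrho^j)^2\,\|P_jf\|^2\le C/d^2.$$
By (P4) on the ball and Chebyshev's inequality, $\mathbb P_x(|f(x)|\le t)\le Ct^{1/J}+C/(dt)^2$.

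Apply this to $f^\circ/\|f^\circ\|$ and use (20). It follows that $\hat f_t(x)$ and $\hat f_t(\iota x)$ have the same nonzero sign outside a set of measure $o_{\mathbb P}(1)$. Since $f_\star(\iota x)=-f_\star(x)$, the teacher is correct on exactly one point of each such pair. Its accuracy therefore tends to $\frac12$. ∎
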